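\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\M{{\cal M}} \def\X{{\cal X}} \def\Y{{\cal Y}} \def\Opt{{\cal O}}
\def\Loss{{\cal L}} \def\E{{\bf E}} \def\Prob{{\bf P}} \def\eps{\varepsilon}
\def\para#1{\vspace{1ex}\noindent{\bf #1}}
\def\qed{\hspace*{\fill}$\Box$\par\vspace{1ex}}

\begin{document}
\title{\sc Optimality of Bayesian Planning\\ in Passive and Active Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A Bayes mixture $\xi$ predicts almost as well as the true distribution $\mu$, at
a price logarithmic in the prior weight $w_\mu$. When actions have lasting
effects, the Bayes-optimal scheme has to plan, and the known general bound is
proportional to $1/w_\mu$. We prove bounds logarithmic in $1/w_\mu$ for planning.
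If actions do not influence the data, the loss may depend on all past actions,
and past actions can be made up for at bounded cost, then the expected losses of
the Bayesian and the informed planner satisfy
$\sqrt{L^{\Lambda_\xi}}\le\sqrt{L^{\Lambda_\mu}}+\sqrt{\tau\ln w_\mu^{-1}}$,
where $\tau$ measures that cost. This is optimal up to a constant factor in the
regret, and it answers a question of Hutter. If actions do influence the data,
the regret acquires a term $R\ln(w_\mu^{-1})/p$, where $R$ is the minimax regret
of the class and $p$ is the posterior weight of the environments that are at
least as favorable as $\mu$. The factor $1/p$ is necessary, and a change of
weights controls it. As an application, the exact Bayes-optimal policy for a
suitable Dirichlet prior has regret $\sqrt n\,{\rm polylog}(n)$ uniformly over all
episodic Markov decision processes of a given size, which is false for Laplace's
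and Jeffreys' priors. Finally, one randomized forecast gives all planners in a
countable family expert-advice guarantees on every individual sequence.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Bayes mixtures; Solomonoff induction; planning; loss with memory; Bayes-optimal
reinforcement learning; tight loss bounds; choice of prior; expert advice.
\end{quote}

\section{Introduction}

Most decisions outlive the forecast that prompted them. A page evicted from a
cache is missed later. A portfolio bought today is costly to sell tomorrow. A
treatment that is never tried stays unknown. How should one act in such problems
when the law $\mu$ of the data is not known? The Bayesian answer is to form a
mixture $\xi$ over a class $\M$ of candidates and to follow the policy
$\Lambda_\xi$ of least $\xi$-expected total loss. This is optimal on average over
the prior by definition. The question is how it fares in the one environment that
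is true, compared to the informed policy $\Lambda_\mu$.

For sequence prediction, where an action affects only the current loss, Hutter
\cite{Hut03,Hut03b} showed that the expected losses in $n$ cycles satisfy
\begin{equation}\label{old}
 L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}\;\le\;2\sqrt{L_n^{\Lambda_\mu}\,b}+2b,
 \qquad b=\ln w_\mu^{-1},
\end{equation}
and that this is essentially tight. With the universal prior \cite{Sol78}, $b$ is
proportional to the length $K(\mu)$ of a shortest program for $\mu$. In
\cite[Sec.~6.4]{Hut03} Hutter asked whether the scheme and the bound extend to
losses that depend on earlier actions, conjectured the effect of delayed
feedback, and named environments that react to the agent as the larger task. In
that generality the known guarantee is much weaker. If some policy has regret at
most $R$ throughout $\M$, then $\Lambda_\xi$ has regret at most $R/w_\mu$
\cite{Hut02}. This is exponential in $b$, and it says nothing about continuous
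classes. We show when the logarithmic dependence on the weight survives planning,
and what destroys it.

\para{Section \ref{secSetup}} fixes notation and proves an inequality for
processes with a bounded potential. All our upper bounds rest on it.

\para{Section \ref{secPassive}} treats data that are not influenced by the
actions. Theorem \ref{thPassive} extends (\ref{old}) to every loss from which one
can recover at bounded cost. Nothing is assumed about the dependence structure of
the data, and the universal prior is allowed. This answers Hutter's question and
confirms the conjecture on delay.

\para{Section \ref{secActive}} treats environments that react to the agent.
Theorem \ref{thSubj} shows that the regret which $\Lambda_\xi$ {\em believes} it
incurs is $O(R(b+1))$ in the true environment. Theorem \ref{thActive} converts
this into a bound on the actual loss. If all environments have the same optimal
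loss rate, the term $Re^b$ of \cite{Hut02} is replaced by $O(R(b+1))$ plus terms
like those in (\ref{old}).

\para{Section \ref{secMDP}} applies this to the continuous class of episodic
Markov decision processes (MDPs), which includes bandits. Theorem \ref{thMDP}
shows that the exact Bayes-optimal policy attains the minimax rate $\sqrt n$ up
to logarithmic factors.

\para{Section \ref{secOpt}} gives lower bounds and discusses the weights. The
standard priors can have polynomially larger regret than the minimax rate. A tilt
towards favorable environments makes the regret linear in $b$ without any
condition on the posterior.

\para{Section \ref{secMisc}} derives worst-case bounds for planning with expert
advice from the Bayesian bound, and lists what remains open.
{\bf Section \ref{secSum}} concludes.

\vspace{1ex}
Several lines of earlier work are related. High-probability bounds for Bayesian
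sequence prediction are given in \cite{FMZ26}. Specially designed randomized
algorithms are known for losses with memory \cite{BB00,MOSW02,GVW10} and for
delay \cite{WO02}; see Section \ref{secPEA}. Recoverability as a condition for
asymptotic learning is studied in \cite{RH08}. Over the class of all computable
active environments, Bayesian agents can fail to learn \cite{Ors10,LH15}. For
bandits, frequentist guarantees are known for index rules that approximate the
Bayes-optimal policy \cite{Lai87,Lat16}. The closest result on the exact policy is
due to Fudenberg and He \cite{FH26}. They prove that the normalized regret of a
patient Bayesian vanishes uniformly in the true parameter, in a class of repeated
problems containing finite-outcome bandits. We know of no earlier uniform bound at
the minimax rate for the Bayes-optimal policy in MDPs.

\section{Setup and a Potential Inequality}\label{secSetup}

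Section \ref{secEnv} defines environments and optimal planners, and Section
\ref{secMix} defines mixtures. Section \ref{secPot} contains the main tool.

\subsection{Environments and Planners}\label{secEnv}

Let $\X$ and $\Y$ be finite. In cycle $t=1,\dots,n$ the agent takes an action
$y_t\in\Y$, observes $x_t\in\X$, and suffers the loss $\ell(h_t)\in[0,1]$. Here
$h_t=y_1x_1\dots y_tx_t$ is the history and $\ell$ is a known function. An
{\em environment} $\rho$ gives a distribution $\rho(\cdot|hy)$ on $\X$ for every
history $h$ and action $y$. We write
$\rho(h_t)=\prod_{s\le t}\rho(x_s|h_{s-1}y_s)$. The environment is {\em passive}
if these distributions do not depend on the actions. General environments are
called {\em active}.

A policy $\Lambda$ maps histories to actions. Its total loss and its
$\mu$-expected total loss are
\[
 \Loss_m^\Lambda=\sum_{t\le m}\ell(h_t),\qquad L_m^\Lambda=\E_\mu\Loss_m^\Lambda .
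\]
The least $\rho$-expected remaining loss $V_\rho$ is given by $V_\rho(h_n)=0$ and
\begin{equation}\label{bellman}
 Q_\rho(h,y)=\sum_x\rho(x|hy)\big[\ell(hyx)+V_\rho(hyx)\big],\qquad
 V_\rho(h)=\min_yQ_\rho(h,y).
\end{equation}
The {\em planner} $\Lambda_\rho$ takes a minimizing action, with ties broken by
any fixed rule. Randomized policies cannot do better. The {\em regret} of
$\Lambda$ in $\mu$ is $L_n^\Lambda-L_n^{\Lambda_\mu}$. If $\rho$ is passive and
the loss depends only on $(x_t,y_t)$, then $\Lambda_\rho$ is the predictor of
\cite{Hut03}.

\subsection{Mixtures}\label{secMix}

A prior $w$ on a countable or continuous class $\M$ defines the mixture and the
posterior
\[
 \xi(h)=\int\nu(h)\,w(d\nu),\qquad w(d\nu|h)=\nu(h)\,w(d\nu)/\xi(h).
\]
We put $\xi(x|hy)=\xi(hyx)/\xi(h)$, and take the uniform distribution if
$\xi(h)=0$. A mixture of passive environments is passive. We say that $\xi$
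{\em dominates $\mu$ with constant $b$} if $\xi(h)\ge e^{-b}\mu(h)$ for all
histories of length at most $n$. In a countable class containing $\mu$ this holds
with $b=\ln w_\mu^{-1}$.

Fix a policy, let $S$ be a function of $h_m$, and let
$D_m=\E_\mu\ln(\mu(h_m)/\xi(h_m))$. Statements about $\xi$ transfer to $\mu$ by
\begin{equation}\label{transfer}
 \E_\xi e^S\le c\quad\Longrightarrow\quad
 \E_\mu S\le D_m+\ln c\quad\mbox{and}\quad
 \Prob_\mu\big[S>b+\ln(c/\delta)\big]\le\delta .
\end{equation}
The first conclusion is Jensen's inequality applied to $S-\ln(\mu/\xi)$. The
second assumes dominance and is Markov's inequality applied to
$\E_\mu e^S\le ce^b$. Dominance also gives $D_m\le b$.

\subsection{Processes with a Bounded Potential}\label{secPot}

Bayes-optimality bounds a first moment under $\xi$, and transferring a first
moment costs a factor $e^b$. But a planner is optimal after {\em every} history.
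The next lemma turns this into an exponential moment, which by (\ref{transfer})
costs only an additive $b$.

\begin{lemma}[Potential Inequality]\label{lemPot}
Let $a_t\ge0$, $c_t\ge0$ and $U_t$ be adapted to a filtration $({\cal F}_t)$.
Suppose that $U_t$ and $U_t+a_t-c_t$ always lie in $[0,\tau]$, and that
\[
 \E[\,U_t+a_t-c_t\mid{\cal F}_{t-1}]\le U_{t-1}.
\]
Then for every $A>0$ the process $(A+U_t)e^{S_t}$ is a supermartingale, where
\[
 S_t=\frac1{A+\tau}\sum_{s\le t}a_s-\frac1A\sum_{s\le t}c_s .
\]
\end{lemma}

\para{Proof.} Let $z=A+U_t+a_t-c_t\in[A,A+\tau]$. Then
\[
 \frac{A+U_t}{z}=1-\frac{a_t-c_t}{z}\le\exp\Big(-\frac{a_t}z+\frac{c_t}z\Big)
 \le e^{-(S_t-S_{t-1})}.
\]
Hence $(A+U_t)e^{S_t}\le ze^{S_{t-1}}$, and
$\E[z|{\cal F}_{t-1}]\le A+U_{t-1}$. \qed

For $c_t\equiv0$ this is a discrete form of Khas'minskii's lemma \cite{Kha59}.
The second sequence allows us to compare two policies.

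\section{Loss Bounds for Passive Environments}\label{secPassive}

Section \ref{secRec} introduces the one assumption on the loss. Section
\ref{secTot} states and discusses the bound, and Section \ref{secPf1} proves it.

\subsection{Recoverable Losses}\label{secRec}

If the first action fixes all later losses, no learner can compete with
$\Lambda_\mu$. So the lasting damage of past actions has to be limited.

\begin{definition}[Recovery Cost]
The loss $\ell$ has recovery cost $\Delta$ if
$|V_\rho(h)-V_\rho(h')|\le\Delta$ for every passive $\rho$ and all histories
$h,h'$ with the same observations. We write $\tau=2\Delta+2$.
\end{definition}

This holds whenever an agent at $h$ can imitate any agent at $h'$ at an extra
loss of at most $\Delta$. Here are three examples.

\para{Finite memory.} If $\ell(h_t)$ depends on the actions only through
$y_{t-d},\dots,y_t$, copying the other agent gives $\Delta=d$. This covers
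switching costs and bounded metrical task systems.

\para{Delay.} Predicting with feedback delayed by $d$ cycles amounts to a loss
that depends on $x_t$ and $y_{t-d}$. Again $\Delta=d$.

\para{Paging.} Here $x_t$ is a page request, $y_t$ specifies for each possible
request which of $k$ cache slots to clear, and each fault costs 1. An eviction may
matter arbitrarily late. The imitator always evicts a page that the other cache
does not hold after serving the request. The number of pages in which the caches
differ then never grows, and it drops whenever only the imitator faults. Hence
$\Delta=k$.

\subsection{Total Expected Loss}\label{secTot}

The planner uses $\xi$'s forecast of the entire future. This forecast may remain
far from that of $\mu$ for most of the $n$ cycles, even when the forecasts of the
next symbol are accurate. Comparing the two laws in total variation gives only a
regret of order $n\sqrt{D_n}$. Nevertheless the following holds.

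\begin{theorem}[Loss Bound for Planning]\label{thPassive}
Let $\mu$ and $\xi$ be passive environments, and let the loss have recovery cost
$\Delta$. Then
\[
 \sqrt{L_n^{\Lambda_\xi}}\;\le\;\sqrt{L_n^{\Lambda_\mu}}+\sqrt{\tau D_n},
 \qquad\mbox{that is,}\qquad
 L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}\;\le\;2\sqrt{\tau L_n^{\Lambda_\mu}D_n}+\tau D_n .
\]
Moreover, for every $m\le n$ and every policy $\Lambda$,
\[
 \sqrt{L_m^{\Lambda_\xi}}\;\le\;\sqrt{L_m^\Lambda+\Delta}+\sqrt{\tau D_m}.
\]
If $\xi$ is a mixture in which $\mu$ has weight $w_\mu$, then
$D_m\le\ln w_\mu^{-1}$.
\end{theorem}

The bound has the form of (\ref{old}), with the relative entropy multiplied by
the recovery cost. For delay $d$ it replaces $D_n$ by a constant times
$(d+1)D_n$, as conjectured in \cite{Hut03}. For paging, the excess number of
faults is $O(\sqrt{kL_n^{\Lambda_\mu}D_n}+kD_n)$ for every request process.

The model $\xi$ enters only through $D_n$, its cumulative excess log-loss in
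predicting the next symbol. So the theorem applies to any learned sequence model,
and to smooth $d$-parameter classes with $D_n\le\frac d2\ln n+O(1)$ as in
\cite[Sec.~6.1]{Hut03}. For the normalized universal prior,
$D_n\le K(\mu)\ln2+O(1)$. This one distribution therefore serves every computable
source and every recoverable loss.

The horizon need not be known. Suppose the recovery cost is $\Delta$ for every
horizon. As $\Y$ is finite, the planners for horizons $1,2,\dots$ have a pointwise
convergent subsequence. For each $m$ its limit agrees up to time $m$ with a
planner of horizon at least $m$. The limit therefore satisfies the second bound
for all $m$.

\subsection{Proof of Theorem \ref{thPassive}}\label{secPf1}

Run $\Lambda_\xi$ and $\Lambda$ on the same sequence $x_1\dots x_n$ drawn from
$\xi$. This is possible because $\xi$ is passive. Call their histories $h_t$ and
$h'_t$, and evaluate both by the Bayesian value function:
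\[
 a_t=\ell(h_t),\qquad c_t=\ell(h'_t),\qquad
 U_t=V_\xi(h_t)-V_\xi(h'_t)+\Delta+1 .
\]
Then $U_t\in[1,2\Delta+1]$, so $U_t+a_t-c_t\in[0,\tau]$. By (\ref{bellman}),
\begin{align*}
 \E_\xi[a_t+V_\xi(h_t)\mid x_{<t}]&=Q_\xi(h_{t-1},y_t)=V_\xi(h_{t-1}),\\
 \E_\xi[c_t+V_\xi(h'_t)\mid x_{<t}]&=Q_\xi(h'_{t-1},y'_t)\ge V_\xi(h'_{t-1}).
\end{align*}
So Lemma \ref{lemPot} applies. Since $U_0=U_n=\Delta+1$, it gives
\begin{equation}\label{key}
 \E_\xi\exp\Big(\frac{\Loss_n^{\Lambda_\xi}}{A+\tau}-\frac{\Loss_n^\Lambda}{A}\Big)\;\le\;1
 \qquad\mbox{for all }A>0 .
\end{equation}
By (\ref{transfer}),
\[
 L_n^{\Lambda_\xi}\le(A+\tau)\big(L_n^\Lambda/A+D_n\big)
 =L_n^\Lambda+\tau D_n+\tau L_n^\Lambda/A+AD_n .
\]
The infimum over $A$ is $(\sqrt{L_n^\Lambda}+\sqrt{\tau D_n})^2$. Taking
$\Lambda=\Lambda_\mu$ proves the first claim. If we stop at time $m$ and use
$U_m\ge1$, the right side of (\ref{key}) becomes
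$(A+\Delta+1)/(A+1)\le e^{\Delta/A}$. This amounts to replacing $L_m^\Lambda$ by
$L_m^\Lambda+\Delta$, which proves the second claim. \qed

By (\ref{transfer}), inequality (\ref{key}) also gives a bound that holds with
high probability.

\section{Loss Bounds for Active Environments}\label{secActive}

In an active environment two policies see different data, so the coupling above
is not available. Section \ref{secSubj} instead bounds the regret as the agent
itself estimates it. Section \ref{secAct} states the resulting bound on the actual
loss, and Section \ref{secPf2} proves it.

\subsection{Subjective Regret}\label{secSubj}

Let $g_\nu(h,y)=Q_\nu(h,y)-V_\nu(h)\ge0$ be the regret of action $y$ in $\nu$.
Along the history generated by $\Lambda_\xi$ define the {\em subjective regret}
\[
 \bar g_t=\int g_\nu(h_{t-1},y_t)\,w(d\nu|h_{t-1}),\qquad G=\sum_{t\le n}\bar g_t .
\]
For $\xi(h)>0$, the least posterior expected regret from $h$ onwards is
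\[
 W(h)=V_\xi(h)-\int V_\nu(h)\,w(d\nu|h)\;\ge\;0 .
\]
Throughout, $R>0$ is an upper bound on $W$. Since an average is at most a
supremum, every prior has $W\le R_\M$, where
\[
 R_\M=\max_{t,\,h_t}\;\inf_\Lambda\;\sup_{\nu\in\M}
 \Big(\E_\nu^\Lambda\Big[\sum_{s>t}\ell(h_s)\,\Big|\,h_t\Big]-V_\nu(h_t)\Big)
\]
is the minimax regret from the worst starting point. Here $\Lambda$ may be
randomized.

\begin{theorem}[Subjective Regret]\label{thSubj}
For every class, prior and loss, $\E_\xi e^{G/(3R)}\le2$. Hence in every
environment $\mu$,
\[
 \E_\mu G\le3R\,(D_n+\ln2).
\]
If $\xi$ dominates $\mu$ with constant $b$, then $G\le3R(b+\ln(2/\delta))$ with
$\mu$-probability at least $1-\delta$.
\end{theorem}

\para{Proof.} By Bayes' rule,
\[
 \int Q_\nu(h,y)\,w(d\nu|h)=\sum_x\xi(x|hy)\Big[\ell(hyx)+\int V_\nu(hyx)\,w(d\nu|hyx)\Big].
\]
Subtracting this from $V_\xi(h)=Q_\xi(h,y)$, for the action $y$ of $\Lambda_\xi$,
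gives
\begin{equation}\label{Wbell}
 W(h_{t-1})=\bar g_t+\E_\xi[W(h_t)\mid h_{t-1}].
\end{equation}
In particular $\bar g_t\le W(h_{t-1})\le R$. Apply Lemma \ref{lemPot} with
$a_t=\bar g_t$, $c_t=0$, $U_t=W(h_t)$, $\tau=2R$ and $A=R$. Since $W(h_n)=0$, we
get $R\,\E_\xi e^{G/(3R)}\le R+W(h_0)\le2R$. The rest is (\ref{transfer}). \qed

\subsection{Actual Loss}\label{secAct}

Recoverability now takes the following form, which is related to the
value-stability of \cite{RH08}.

\begin{definition}[Loss Rates]
The class $\M$ has loss rates $r_\nu\in[0,1]$ with slack $\Delta$ if $r_\nu$ is
measurable in $\nu$ and $|V_\nu(h_t)-(n-t)r_\nu|\le\Delta$ for all $\nu\in\M$ and
all $h_t$. We write $\sigma=4\Delta+2$.
\end{definition}

Bandits have slack 0. A problem that restarts every $H$ cycles has slack $H$. No
Markov property is required.

\begin{theorem}[Loss Bound for Active Environments]\label{thActive}
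Let $\M$ have loss rates with slack $\Delta$. Let $\Opt\subseteq\M$ be a
measurable set of environments with $r_\nu\le r$, and let $\mu$ satisfy
\begin{equation}\label{domO}
 \int_\Opt\nu(h)\,w(d\nu)\ge e^{-b}\mu(h)\qquad\mbox{for all }h.
\end{equation}
Let $p=\min_{t<n}w(\Opt|h_t)$ be the least posterior weight of $\Opt$ during the
run of $\Lambda_\xi$, and let $B=b+\ln(4/\delta)$. Then with $\mu$-probability at
least $1-\delta$,
\[
 \Loss_n^{\Lambda_\xi}\;\le\;nr+\frac{6RB}{p}+2\sqrt{\sigma nrB}+2\sigma B .
\]
\end{theorem}

In a countable class containing $\mu$, take $r=r_\mu$,
$\Opt=\{\nu:r_\nu\le r_\mu\}$ and $b=\ln w_\mu^{-1}$. Then
$nr\le L_n^{\Lambda_\mu}+\Delta$. The last two terms are the price of prediction,
as in Theorem \ref{thPassive}. The term $6RB/p$ is the price of exploration. The
agent need not give much weight to $\mu$ itself. It is enough that it gives weight
to {\em some} environments in which it could do as well as in $\mu$.

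If all environments have the same rate $r$, then $p=1$, and integrating over
$\delta$ gives
\begin{equation}\label{common}
 L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}
 =O\Big((R+\sigma)(b+1)+\sqrt{\sigma nr(b+1)}\Big)
\end{equation}
for every prior. An example is noise-free classification in which the agent is
told only whether its answer was right. There $r=\Delta=0$, and the bound on the
number of errors drops from $R/w_\mu$ to $O((R+1)(1+\ln w_\mu^{-1}))$.

Dividing by a probability of optimism is familiar from the analysis of Thompson
sampling \cite{AG13,Rus19}. There the agent acts on an optimistic sample with that
probability. The Bayes-optimal agent draws no samples, and Theorem \ref{thSubj}
takes their place.

\subsection{Proof of Theorem \ref{thActive}}\label{secPf2}

Let $w'$ be $w$ conditioned on $\Opt$, and let $\xi'$ be its mixture. By
(\ref{domO}), both $\xi$ and $\xi'$ dominate $\mu$ with constant $b$. Run
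$\Lambda_\xi$ in $\xi'$, and put $a_t=\ell(h_t)$ and
\[
 u_t=\int\big(V_\nu(h_t)-(n-t)r_\nu\big)\,w'(d\nu|h_t),\qquad
 c_t=\int\big(r_\nu+g_\nu(h_{t-1},y_t)\big)\,w'(d\nu|h_{t-1}).
\]
The definition of the rates gives $|u_t|\le\Delta$ and $0\le c_t\le2\Delta+1$.
Also $u_n=0$. By Bayes' rule,
\[
 \E_{\xi'}[a_t+u_t\mid h_{t-1}]
 =\int\big(Q_\nu(h_{t-1},y_t)-(n-t)r_\nu\big)\,w'(d\nu|h_{t-1})=u_{t-1}+c_t .
\]
So Lemma \ref{lemPot} applies with $U_t=u_t+3\Delta+1$ and $\tau=\sigma$. It gives
$\E_{\xi'}e^{S_n}\le(A+4\Delta+1)/(A+3\Delta+1)\le2$. By (\ref{transfer}), with
$\mu$-probability at least $1-\delta/2$,
\[
 \Loss_n^{\Lambda_\xi}\le(1+\sigma/A)\sum_tc_t+(A+\sigma)B .
\]
Since $g_\nu\ge0$ on all of $\M$, we have $c_t\le r+\bar g_t/w(\Opt|h_{t-1})$.
Hence $\sum_tc_t\le nr+G/p$. With $A=\max\{\sigma,\sqrt{\sigma nr/B}\}$ we obtain
\[
 \Loss_n^{\Lambda_\xi}\le nr+2G/p+2\sqrt{\sigma nrB}+2\sigma B .
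\]
By Theorem \ref{thSubj}, $G\le3RB$ with $\mu$-probability at least $1-\delta/2$.
\qed

\section{Application to Markov Decision Processes}\label{secMDP}

Section \ref{secEp} states a worst-case bound for Bayes-optimal reinforcement
learning. Section \ref{secBeta} controls the posterior weight of the favorable
values of one parameter. Section \ref{secPf3} combines this with Theorem
\ref{thActive}. In this section $\lambda=\ln n$.

\subsection{Episodic Processes}\label{secEp}

Time is divided into episodes of $H$ cycles, and $n$ is a multiple of $H$. There
is a finite state set $\cal S$, and every episode begins in the same state. A
{\em context} $i$ consists of the stage within the episode, the state and the
action. In context $i$ the observation is drawn from an unknown distribution
$\theta_i$ on $\X$. The loss and the next state are known functions of the context
and the observation. The observation may simply name both, so unknown transitions
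and unknown finitely-valued losses are included. The case $H=1$ is a bandit.

Let $N=|\X|\ge2$. The class $\M$ of all $\theta$ has dimension
$d=H|{\cal S}||\Y|(N-1)$. Let ${\rm Dir}_\alpha$ be the prior under which the
$\theta_i$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors. Laplace's
prior has $\alpha=1$, and the product of Jeffreys' priors has $\alpha=\frac12$.

\begin{theorem}[Minimax Rate of the Bayes-Optimal Policy]\label{thMDP}
Let the prior have a density between $1/c_0$ and $c_0$ with respect to
${\rm Dir}_\alpha$, and let $n\ge2$. Then
\[
 L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}\;\le\;C\sqrt n\,(\ln n)^{6d+1}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha=1/(N\ln n)$, and $\mu\in\M$ is arbitrary;
\item[(ii)] $\alpha>0$ is fixed, and all probabilities $\mu_i(x)$ are at least
 $\eps>0$.
\end{itemize}
The constant $C$ depends only on $H,|{\cal S}|,|\Y|,N,c_0$, and in case (ii) on
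$\alpha$ and $\eps$.
\end{theorem}

No gap between the best and the second best action is assumed. Already for
two-armed bandits every policy has worst-case regret $\Omega(\sqrt n)$
\cite{ACFS02}, so the exponent $\frac12$ is optimal. Theorem \ref{thDir} shows
that the restriction in (ii) cannot be dropped.

\subsection{Posterior Weight of Favorable Parameters}\label{secBeta}

\begin{lemma}[Posterior Tails]\label{lemBeta}
Fix $c\ge1$. Let $a\in[\frac1n,1-\frac1n]$, $\frac1{c\lambda}\le\alpha\le c$,
$0<\beta\le c$ and $(1-a)^{-\beta}\le c$. Let $s_k$ be the number of ones among
the first $k$ of a sequence of independent Bernoulli$(a)$ bits. Let $T_k$ be the
probability of $[a,1]$ under ${\rm Beta}(s_k+\alpha,\,k-s_k+\beta)$. Then, with a
constant depending only on $c$,
\[
 \E\min\Big\{n,\;\max_{0\le k\le n}1/T_k\Big\}=O(\lambda^6).
\]
\end{lemma}

\para{Proof.} We may assume that $n$ is large. Let $q$ have the stated Beta law.
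The density of $u=\ln\frac q{1-q}-\ln\frac a{1-a}$ is proportional to
$e^{\psi_k(u)}$, where
\[
 \psi_k(u)=(s_k+\alpha)\ln\frac qa+(k-s_k+\beta)\ln\frac{1-q}{1-a}.
\]
Put $M=k+\alpha+\beta\le2n$. Then $\psi_k(0)=0$, $\psi_k'=s_k+\alpha-Mq$ and
$\psi_k''=-Mq(1-q)$. So $\psi_k$ is concave and $|\psi_k'|\le2n$. For
$u\le-4\lambda$ we have $q\le n^{-3}$ and hence $\psi_k'\ge\alpha/2$. It follows
that for $v\in\{0,-1\}$,
\begin{equation}\label{tail}
 \int_{-\infty}^ve^{\psi_k}\le(4\lambda+2/\alpha)\max_{u\le v}e^{\psi_k(u)}
 =O(\lambda)\max_{u\le v}e^{\psi_k(u)} .
\end{equation}
Let $z_k=\max_{u\le0}\psi_k(u)\ge0$. We first show that
\begin{equation}\label{Tz}
 \min\{n,1/T_k\}=O(\lambda^3)\min\{n,e^{z_k}\}.
\end{equation}
This is trivial if $z_k>\lambda$, so let $z_k\le\lambda$. Put
$\kappa=-\psi_k''(0)\le n$ and $\zeta=\min\{1,\kappa^{-1/2}\}$. The derivative of
$\ln(q(1-q))$ with respect to $u$ lies in $[-1,1]$. Therefore
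$\kappa/e\le-\psi_k''\le e\kappa$ on $[-1,1]$.

By Taylor's formula, $\lambda\ge\psi_k(-\zeta)\ge-\zeta\psi_k'(0)-2$. A second use
of the formula gives $\psi_k\ge-3$ on $[0,\zeta/(\lambda+2)]$. Hence
\begin{equation}\label{right}
 \int_0^\infty e^{\psi_k}\ge e^{-3}\zeta/(\lambda+2).
\end{equation}
Next we claim that $\int_{-\infty}^0e^{\psi_k}=O(\lambda^2)\,\zeta e^{z_k}$. If
$\kappa\le100\lambda$, this follows from (\ref{tail}) with $v=0$. If
$\kappa>100\lambda$, strong concavity bounds the integral over $[-1,0]$ by
$e^{z_k}\sqrt{2\pi e/\kappa}$. It also gives
\[
 \psi_k(-1)\le2\psi_k(-\tfrac12)-\kappa/(4e)\le-\lambda .
\]
By concavity $\psi_k\le-\lambda$ on $(-\infty,-1]$. By (\ref{tail}) this half-line
contributes $O(\lambda/n)=O(\zeta)$. The claim follows, and with (\ref{right}) it
proves (\ref{Tz}).

It remains to bound $Z=\max_{k\le n}z_k$. Let $1\le y\le\lambda$ and suppose
$z_k>y$. The maximum is attained at some $u^*\in[-4\lambda,-\frac1{2n}]$. Consider
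the grid $u_j=-4\lambda(1-1/\lambda)^j$, $j\ge0$, continued until
$|u_j|\le\frac1{2n}$. It has $O(\lambda^2)$ points, and one of them has
$u_j/u^*\in[1-1/\lambda,1]$. By concavity $\psi_k(u_j)\ge(1-1/\lambda)y\ge y-1$.
For fixed $j$, the process $e^{\psi_k(u_j)}$ is a nonnegative martingale in $k$
with initial value at most $(1-a)^{-\beta}\le c$. The maximal inequality and a
union bound give $\Prob[Z>y]=O(\lambda^2)e^{-y}$. Therefore
\[
 \E\min\{n,e^Z\}\le e+\int_1^\lambda e^y\,\Prob[Z>y]\,dy=O(\lambda^3).
\]
Together with (\ref{Tz}) this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thMDP}}\label{secPf3}

We estimate the quantities in Theorem \ref{thActive} for large $n$. A density
between $1/c_0$ and $c_0$ changes $b$ by at most $\ln c_0$, and changes posterior
weights by a factor of at most $c_0^2$. Our estimates of $b$ and $p$ will hold for
every policy. So we may compute them for ${\rm Dir}_\alpha$ itself.

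\para{Rates and minimax regret.} Let $r_\theta$ be the optimal expected loss of
one episode, divided by $H$. These are loss rates with slack $H$. From any history
one can finish the current episode, and then treat the $P=|\Y|^{H|{\cal S}|}$
deterministic Markov policies as the arms of a bandit. For $P$ arms, $k$ rounds
and losses in $[0,1]$, the Exp3 algorithm has expected regret at most
$2.63\sqrt{kP\ln P}$ \cite[Cor.~3.2]{ACFS02}. So we may take $R\ge1$ with
$R=O(\sqrt n)$.

\para{The favorable set.} Let $f_i(x)\in[0,H]$ be the loss of observation $x$ in
context $i$, plus the optimal $\mu$-expected loss in the rest of the episode. In
each context, number the observations so that $f_i(1)\le\dots\le f_i(N)$. Use the
$d$ coordinates
\[
 q_{ij}=\frac{\theta_i(j)}{\theta_i(j)+\dots+\theta_i(N)},\qquad j<N,
\]
with $0/0=0$, and let $m_{ij}$ be the coordinates of $\mu$. Under
${\rm Dir}_\alpha$ the $q_{ij}$ are independent
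${\rm Beta}(\alpha,(N-j)\alpha)$ variables. The likelihood of a history is
$\prod_{ij}q_{ij}^{s_{ij}}(1-q_{ij})^{s'_{ij}}$. Here $s_{ij}$ and $s'_{ij}$ count
the observations in context $i$ that are equal to $j$ and greater than $j$,
respectively. Put
\[
 a_{ij}=\begin{cases}m_{ij}-1/n&\mbox{if }m_{ij}\ge2/n,\\0&\mbox{otherwise,}\end{cases}
 \qquad\Opt=\{\theta:q_{ij}\ge a_{ij}\mbox{ for all }i,j\}.
\]
A draw from $\theta_i$ can be generated from independent uniform variables
$v_1,\dots,v_{N-1}$ as the first $j$ with $v_j<q_{ij}$, or $N$ if there is none.
Use the same variables for $\mu_i$. For $\theta\in\Opt$, the draw from $\theta_i$
exceeds the draw from $\mu_i$ with probability at most $2N/n$. So the mean of
$f_i$ under $\theta_i$ exceeds its mean under $\mu_i$ by at most $2NH/n$. By
backward induction over the stages, a Markov policy optimal for $\mu$ has expected
episode loss at most $Hr_\mu+2NH^2/n$ in $\theta$. Thus $r_\theta\le r$ on $\Opt$,
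where
\[
 r=r_\mu+2NH/n,\qquad nr=L_n^{\Lambda_\mu}+O(1).
\]

\para{Dominance.} Let $q=(1-\frac1n)m_{ij}+\frac vn$ with $v\in[0,1]$. Then
$q\ge a_{ij}$, $q\ge(1-\frac1n)m_{ij}$ and $1-q\ge(1-\frac1n)(1-m_{ij})$. So on
this interval of length $1/n$, the likelihood factor of coordinate $ij$ is at
least $(1-\frac1n)^n\ge\frac14$ times that of $\mu$. In case (i) both Beta
parameters lie in $[\alpha,1]$, so the Beta density is at least $\alpha/4$
everywhere. In case (ii) we have $m_{ij}\in[\eps,1-\eps]$, so the density on the
interval is bounded below by a constant. Hence (\ref{domO}) holds with
$b=O(\lambda)$.

\para{Posterior weight.} Draw in advance an independent sequence of
Bernoulli$(m_{ij})$ bits for each pair $ij$. At a visit to context $i$, read the
next unused bit of the sequences $i1,i2,\dots$ until a one appears. Output its
index, or $N$ if there is none. This generates $\mu$ under any policy. The
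posterior weight of $\Opt$ is a product of $d$ Beta tail probabilities. The factor
$ij$ is computed from a prefix, of length at most $n$, of the sequence $ij$. Let
$p_{ij}$ be its minimum over all such prefixes. The $p_{ij}$ are independent, and
$p\ge\prod p_{ij}$.

If $a_{ij}=0$ then $p_{ij}=1$. Otherwise turn ones into zeros at random so that
the sequence becomes Bernoulli$(a_{ij})$. This can only lower the tail
probabilities. Lemma \ref{lemBeta} now applies with $\beta=(N-j)\alpha$. Indeed
$(1-a_{ij})^{-\beta}$ is at most $n^{1/\lambda}=e$ in case (i), and at most
$\eps^{-N\alpha}$ in case (ii). Hence
\[
 \E\min\{n,1/p\}\le\prod_{ij}\E\min\{n,1/p_{ij}\}=O(\lambda^{6d}).
\]

\para{Conclusion.} Apply Theorem \ref{thActive} with $\delta=1/n$, so that
$B=O(\lambda)$. The total loss never exceeds $n$, and $6RB\ge1$. Therefore
\[
 L_n^{\Lambda_\xi}\le1+nr+6RB\;\E\min\{n,1/p\}+O(\sqrt{n\lambda})
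 =L_n^{\Lambda_\mu}+O(\sqrt n\,\lambda^{6d+1}).
\]
\qed

\section{Optimality Properties}\label{secOpt}

Section \ref{secLow} shows that Theorem \ref{thPassive} is tight and that the
ratio $B/p$ in Theorem \ref{thActive} is needed. Section \ref{secW} draws
consequences for the choice of prior.

\subsection{Lower Bounds}\label{secLow}

\begin{theorem}[Lower Bounds]\label{thLow}\
\begin{itemize}
\item[(i)] Let $\Delta\ge0$ and $k,m\ge1$ be integers, and $n=(\Delta+1)km$.
 There are a loss with recovery cost $\Delta$ and $2^k$ passive environments such
 that every policy, even a randomized one, has regret at least
 $\frac1{10}\sqrt{(\Delta+1)kn}$ in one of them.
\item[(ii)] Let $0<q\le\frac14$, $k\ge1$ and $n\ge k/(4q)$. There is a finite
 class with slack $0$ and $R_\M\le\frac12$, a prior, and a member $\mu$ with
 $r_\mu=0$ and $w_\mu\ge q2^{-k}$, such that $\Lambda_\xi$ has regret at least
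 $k/(16q)$ in $\mu$. In this run the set $\Opt=\{\nu:r_\nu=0\}$ has $p=q$.
\end{itemize}
\end{theorem}

With uniform weights, (i) matches Theorem \ref{thPassive} up to a constant factor.
Taking $k=m=1$ shows that a recovery cost of order $n$ can force linear regret.
For $k\ge\log_2(1/q)$, (ii) gives regret of order $b/p$, which matches Theorem
\ref{thActive} at $R=\frac12$. For $k=1$ it gives regret of order $1/w_\mu$ in a
problem with two environments and constant minimax regret. So Theorem
\ref{thPassive} is false without passivity.

\para{Proof.} (i) Let $\X=\Y=\{0,1\}$, and cut time into blocks of $\Delta+1$
cycles. In every cycle of a block the loss is $|x_s-y_s|$, where $s$ is the first
cycle of the block. The recovery cost is $\Delta$. Form $k$ groups of $m$ blocks,
and let $\eps=1/(2\sqrt m)$. In the environment indexed by $a\in\{0,1\}^k$, the
first symbols of the blocks in group $j$ equal $a_j$ with probability
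$\frac12(1+\eps)$, independently. All other symbols are 0.

Draw $a$ uniformly. The two candidate laws of one symbol have relative entropy
$\eps\ln\frac{1+\eps}{1-\eps}\le2.2\,\eps^2$. By Pinsker's inequality, the two laws
of $m$ symbols are within $\sqrt{1.1\,m\eps^2}<0.6$ in total variation. So the
first action of each block in group $j$ differs from $a_j$ with probability at
least $\frac15$. Each such action adds $(\Delta+1)\eps$ to the regret. The average
regret is at least $n\eps/5=\frac1{10}\sqrt{(\Delta+1)kn}$.

(ii) There is a safe action with loss $\frac12$. There is also a risky action,
whose loss is observed and equals 0 in a good and 1 in a bad environment. Let
$T=\lfloor1/(4q)\rfloor$. An environment consists of a type, good or bad, and an
index $j\le k$. It announces its type in cycle $jT$. Under the prior, the type is
good with probability $q$, and independently $j$ has weight proportional to
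$2^{-j}$. One trial of the risky action reveals the type, so $R_\M\le\frac12$.

Consider a history $h$ with only safe actions and no announcement. The posterior
probability of a good type is $q$, and the expected time until the announcement is
at most $2T$. Waiting for it shows that $W(h)\le qT\le\frac14$. The subjective
regret of the risky action is $\frac12(1-q)\ge\frac38$. By (\ref{Wbell}),
$\Lambda_\xi$ takes the safe action. So in the good environment with $j=k$ it loses
$kT/2\ge k/(16q)$, while $\Lambda_\mu$ loses nothing. \qed

\subsection{On the Choice of Weights}\label{secW}

For passive data, every fixed Dirichlet prior has $D_n=O(\ln n)$ uniformly over
the simplex, so the choice of $\alpha$ matters little. For an active agent it
changes the exponent of the regret.

\begin{theorem}[Failure of Fixed Dirichlet Priors]\label{thDir}
Fix $\alpha>0$ and $H$. For every multiple $n$ of $H$ there is an episodic MDP
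with two states, two actions and two observations, with a known loss function
depending on $n$, in which the Bayes-optimal policy for ${\rm Dir}_\alpha$ has
regret $\Omega\big(n^{\alpha H/(\alpha H+1)}\big)$.
\end{theorem}

The exponent exceeds $\frac12$ for Laplace's prior when $H\ge2$, and for Jeffreys'
prior when $H\ge3$. It tends to 1 as $H$ grows.

\para{Proof.} The states are {\em live} and {\em done}. Episodes start live, and
done is absorbing with zero loss. In the live state, the action {\em stop} leads
to done. It costs $\eps$ at stage 1 and costs 1 at later stages. The action
{\em go} at stage $j$ succeeds with unknown probability $q_j$. Success costs
nothing and keeps the state live. Failure costs 1 and leads to done.

As long as the agent has always stopped at stage 1, the $q_j$ keep their prior.
Stopping at stage 1 is suboptimal only if all $q_j>1-\eps$, which has prior
probability $O(\eps^{\alpha H})$. So $W=O(n\eps^{\alpha H+1})$ at the start of each
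such episode. For $\eps=c\,n^{-1/(\alpha H+1)}$ with a small constant $c$, both $W$
and $\eps$ are below $\frac14$. The subjective regret of {\em go} is at least
$\E[1-q_1]-\eps>\frac14$. By (\ref{Wbell}) the agent always stops. If in truth all
$q_j=1$, its regret is $\eps n/H$. \qed

In both counterexamples the agent does not try an action because it doubts that
anything better exists. This suggests favoring environments with small optimal
loss in addition to simple ones. Such a bias has been used for maximum likelihood
\cite{KB82} and for Thompson sampling \cite{Zha22}. It also works for the
Bayes-optimal policy.

\begin{theorem}[Optimistic Weights]\label{thTilt}
Let $\M$ be countable, with weights $w_\nu$ and loss rates $r_\nu$, and let
$\sigma\le n$. Put $\bar R=\max\{R_\M,\sqrt{\sigma n}\}$ and
$\eta=\sqrt{n/\bar R}$. Let $\tilde\xi$ be the mixture with weights
$\tilde w_\nu\propto w_\nu e^{-\eta r_\nu}$. Then for every $\mu\in\M$, with an
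absolute constant,
\[
 L_n^{\Lambda_{\tilde\xi}}-L_n^{\Lambda_\mu}
 =O\Big((1+\ln w_\mu^{-1})\sqrt{n\bar R}\Big).
\]
\end{theorem}

Thus if a class can be learned to per-cycle regret $\eps=\bar R/n$, then the
weights $2^{-K(\nu)}e^{-\eta r_\nu}$ give per-cycle regret
$O(K(\mu)\sqrt\eps)$. The bound of \cite{Hut02} for the weights $2^{-K(\nu)}$ is
$2^{K(\mu)}\eps$.

\para{Proof.} Let $B_0=\ln(1/(w_\mu\delta))$, $r=\min\{1,r_\mu+B_0/\eta\}$ and
$\Opt=\{\nu:r_\nu\le r\}$. Let $\xi$ be the mixture for the original weights. Then
\[
 \frac{\tilde w(\M\setminus\Opt\,|\,h)}{\tilde w(\mu|h)}
 \le\frac{e^{-B_0}\xi(h)}{w_\mu\,\mu(h)}=\delta\,\frac{\xi(h)}{\mu(h)} .
\]
Under $\mu$, the ratio $\xi(h_t)/\mu(h_t)$ is a nonnegative supermartingale
starting at 1. With probability at least $1-\delta$ it stays below $1/\delta$, and
then $p\ge\frac12$. Since $\tilde w_\mu\ge w_\mu e^{-\eta}$, Theorem
\ref{thActive} applies with $R=\bar R$ and $B=B_0+\eta+\ln4$. Using
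$\sigma\le\sqrt{\sigma n}\le\bar R\le n$, we get with probability at least
$1-2\delta$
\[
 \Loss_n^{\Lambda_{\tilde\xi}}-nr_\mu\le nB_0/\eta+16\bar RB
 \le17\sqrt{n\bar R}\,(B_0+3).
\]
Integrate over $\delta$ and use $nr_\mu\le L_n^{\Lambda_\mu}+\Delta$. \qed

\section{Miscellaneous}\label{secMisc}

Section \ref{secPEA} removes the probabilistic assumption from the passive case.
Section \ref{secOut} states the limits of our results.

\subsection{Planning with Expert Advice}\label{secPEA}

For metrical task systems and buffering problems, one can compete with a set of
expert policies on every sequence by following one expert and switching rarely
\cite{BB00,GVW10}. With the planners $\Lambda_\nu$ as experts, this gives bounds of
the order of Theorem \ref{thPassive} for those problems. The resulting algorithm
is built for one loss, and it says nothing about $\Lambda_\xi$. In the other
direction, forecasts that serve many losses at once are known for losses without
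memory \cite{GKRSW22,KLST23}. Inequality (\ref{key}) combines the two properties.
One forecast is published, and each user plans as if it were true.

Let $(\ell_j,E_j)$ be countably many pairs of a loss and an expert policy, with
weights $v_j>0$ and $\sum_jv_j\le1$. A loss may occur in many pairs. Let $\ell_j$
have recovery cost $\Delta_j$, and put $\tau_j=2\Delta_j+2$. For $x\in\X^n$, let
$\Loss_j(x)$ be the total $\ell_j$-loss of $E_j$ on $x$. For a passive $\rho$, let
$\Loss_j^\rho(x)$ be that of the planner $\Lambda_\rho$ for $\ell_j$. This planner
depends only on $\rho$ and the loss.

\begin{theorem}[One Forecast for All Planners]\label{thPEA}
Let $k=\lceil\log_2n\rceil+1$ and $B_j=\ln(2k/v_j)$. There is a random passive
environment $\rho$, taking finitely many values, such that for every $x\in\X^n$
and every $j$,
\[
 \E\,\Loss_j^\rho(x)\;\le\;\Loss_j(x)+3\sqrt{\tau_j\Loss_j(x)B_j}+2\tau_jB_j .
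\]
The expectation is over $\rho$ only.
\end{theorem}

\para{Proof.} We use the minimax argument by which a randomized forecaster passes
any test that the truth passes \cite{San03}. Let $A_{ji}=2^i\tau_j$ for
$0\le i<k$. For $\rho$ of full support on $\X^n$ put
\[
 \Phi_\rho(x)=\sum_j\sum_{i<k}\frac{v_j}k
 \exp\Big(\frac{\Loss_j^\rho(x)}{A_{ji}+\tau_j}-\frac{\Loss_j(x)}{A_{ji}}\Big).
\]
By (\ref{key}), $\sum_x\rho(x)\Phi_\rho(x)\le1$. In particular $\Phi_\rho$ is
finite. We claim that some convex combination of the vectors $\Phi_\rho$ has all
coordinates below 2. Otherwise a separating hyperplane gives a distribution $\pi$
on $\X^n$ with $\sum_x\pi(x)\Phi_\rho(x)\ge2$ for all $\rho$. For
$\rho=\frac34\pi+\frac14|\X|^{-n}$ this gives
$\sum_x\rho(x)\Phi_\rho(x)\ge\frac32$, a contradiction.

Draw $\rho$ according to this convex combination. Keeping one term of $\Phi_\rho$
and using Jensen's inequality, we get for each $A=A_{ji}$
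\[
 \E\,\Loss_j^\rho(x)\le\Loss_j(x)+\tau_j\Loss_j(x)/A+(A+\tau_j)B_j .
\]
Let $A^*=\sqrt{\tau_j\Loss_j(x)/B_j}\le n\tau_j$, and take the least
$A_{ji}\ge A^*$. It is at most $\max\{\tau_j,2A^*\}$, which gives the bound. \qed

\subsection{Outlook}\label{secOut}

\para{Dimension.} Theorem \ref{thMDP} determines the power of $n$ only. Its
constant and its logarithmic factor grow exponentially with the size of the MDP.
We do not know whether some natural prior gives a bound of order $\sqrt n$ with
polynomial dependence on the size.

\para{Weights.} For general classes Theorem \ref{thTilt} gives $\sqrt{n\bar R}$,
where one might hope for $\bar R$. Theorem \ref{thMDP} closes this gap for MDPs by
using their structure.

\para{Unrestricted active classes.} The class of all computable active
environments contains traps, and its minimax regret is linear. Our active bounds
say nothing about it, in agreement with \cite{Ors10,LH15}.

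\para{Computation.} Exact planning is in general expensive, and Theorem
\ref{thPEA} is an existence statement. We have not addressed efficiency.

\section{Summary}\label{secSum}

We compared the Bayes-optimal planner with the planner that knows the true
environment. For passive data and any recoverable loss, the regret obeys the same
square-root law as in sequence prediction, with the relative entropy multiplied by
the recovery cost. No policy has a better bound in general. For active
environments, the subjective regret is at most of order $R(1+\ln w_\mu^{-1})$. The
actual regret can exceed it by the inverse posterior weight of the favorable
environments, and this is how the exponential dependence on $K(\mu)$ arises.
Weights that keep favorable environments plausible remove that dependence. For
episodic MDPs they make the exact Bayes-optimal policy minimax optimal up to
logarithmic factors.

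\end{document}
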